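\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Optimal Gaussian tail bounds for the number of isolated vertices in the Erd\H{o}s-R\'{e}nyi random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ count the isolated vertices of the Erd\H{o}s-R\'{e}nyi graph with $n\ge 2$ vertices and edge probability $p\in(0,1)$, let $\mu$ and $\sigma^2$ be its mean and variance, and let $W=(Y-\mu)/\sigma$. We determine how far the constants in the two Gaussian tail bounds of Ghosh, Goldstein and Rai\v{c} can be improved. For every $n$ there is a threshold $p_n$ such that $Ee^{\theta W}\le e^{\theta^2/2}$ holds for all $\theta\ge0$ exactly when $p\le p_n$, and for all $\theta\le0$ exactly when $p\ge p_n$. Thus at least one tail of $W$ is always bounded by $e^{-t^2/2}$. The threshold satisfies $np_n\to0.5009\ldots$. The least $C$ for which
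\[
P(W\le -t)\le\exp\left(-\frac{t^2\sigma^2}{C\mu}\right)
\]
holds for all $n$, $p$ and $t\ge0$ is $2(1+e^{-2})$. When $np\to c\in(0,\infty)$ we find, for each tail, the limit of the largest $k$ for which the bound $e^{-kt^2}$ is valid for all $t\ge 0$.
\end{abstract}

{\renewcommand{\thefootnote}{}
\footnotetext{2020 {\em Mathematics Subject Classification}: Primary 60E15; Secondary 60C05, 05C80.}
\footnotetext{{\em Keywords}: Isolated vertices; best constants; strict sub-Gaussianity; size biasing.}}

\section{Introduction and main results}

Let $K$ be the random graph on $n\ge2$ vertices in which each possible edge appears independently with probability $p\in(0,1)$, and put $q=1-p$. The number $Y$ of vertices of $K$ that meet no edge has mean and variance
\begin{equation}\label{meanvar}
\mu=nq^{n-1}\quad\mbox{and}\quad\sigma^2=\mu\left(1+(np-1)q^{n-2}\right).
\end{equation}
We write $W=(Y-\mu)/\sigma$ and $M(\theta)=Ee^{\theta W}$. Using an unbounded size bias coupling, \cite{ggr} proved that
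\begin{equation}\label{ggr-left}
P(W\le -t)\le\exp\left(-\frac{t^2\sigma^2}{4\mu}\right)\quad\mbox{for all $t\ge0$,}
\end{equation}
and that when $np\to c\in(0,\infty)$ there is a constant $k>0$ for which
\begin{equation}\label{ggr-right}
P(W\ge t)\le e^{-kt^2}\quad\mbox{for all $t\ge0$.}
\end{equation}
We find the best constant in (\ref{ggr-left}) and the asymptotically best constant in (\ref{ggr-right}). By \cite{barbour82} and \cite{bkr}, $W$ converges in distribution to a standard normal variable when $np\to c\in(0,\infty)$, so $k$ cannot exceed $1/2$. The main question is when this limit is attained.

Several other bounds for $Y$ are known. \cite{cgj} gave a short derivation of a left tail bound weaker than (\ref{ggr-left}). \cite{bgi} constructed a size bias coupling for $n-Y$ that is bounded by $2$, and obtained sub-Poisson bounds for both tails. As each edge affects only two vertices, the generalized H\"older inequality of \cite{finner} gives
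\begin{equation}\label{finner}
Ee^{\theta Y}\le\left(1-\frac{\mu}{n}+\frac{\mu}{n}e^{2\theta}\right)^{n/2}\quad\mbox{for all real $\theta$;}
\end{equation}
see \cite{glss} for the corresponding tail bounds, and \cite{prw} for an application to vertex degrees. For a small deviation $x$ of $Y$, the exponents supplied by (\ref{ggr-left}), by \cite{bgi} and by (\ref{finner}) behave like $x^2/(2V)$, with $V$ equal to $2\mu$, $2(n-\mu)$ and $2\mu(1-\mu/n)$ respectively. Each of these exceeds $\sigma^2$ for $n\ge3$, by a factor bounded away from one when $np\to c\in(0,\infty)$. In that regime the bounds of \cite{raic} have the correct exponent $(1+o(1))t^2/2$ for large $t=o(\sqrt n)$, and the general moment inequalities of \cite{brw} also reach the Gaussian exponent only over a restricted range. For $t$ of order $\sqrt n$ there is the large deviation principle of \cite{oc}, which is asymptotic.

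Our first result shows that for every $n$ and $p$ at least one tail obeys the bound $e^{-t^2/2}$ over its whole range. Let $c_*=0.5009\ldots$ be the unique positive zero of
\begin{equation}\label{chi}
\chi(c)=e^{2c}+3(c-1)e^c+3c^2-6c+2=-4c+\frac{13}{2}c^2+\sum_{j\ge3}\frac{2^j+3(j-1)}{j!}c^j.
\end{equation}

\begin{theorem}\label{thm-threshold}
For each $n\ge2$ there is exactly one value $p_n\in(0,1)$ of $p$ at which $E(Y-\mu)^3=0$. It satisfies $c_*\le np_n\le1$, and $np_n\to c_*$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] The inequality $M(\theta)\le e^{\theta^2/2}$ holds for all $\theta\ge0$ if and only if $p\le p_n$. In that case
\begin{equation}\label{gauss-right}
P(W\ge t)\le e^{-t^2/2}\quad\mbox{for all $t\ge0$.}
\end{equation}
\item[(b)] The inequality $M(\theta)\le e^{\theta^2/2}$ holds for all $\theta\le0$ if and only if $p\ge p_n$. In that case
\begin{equation}\label{gauss-left}
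P(W\le -t)\le e^{-t^2/2}\quad\mbox{for all $t\ge0$.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}
For all $n\ge2$, inequality (\ref{gauss-right}) holds if $np\le1/2$, and (\ref{gauss-left}) holds if $np\ge1$.
\end{corollary}

\begin{proof}
By (\ref{chi}), $\chi(c)/c$ is increasing for $c>0$, and $\chi(1/2)=e-\frac32\sqrt e-\frac14<0$. Hence $1/2<c_*\le np_n\le1$.
\end{proof}

For $n=2$ the variable $Y/2$ is Bernoulli, $p_2=1/2$, and the bounds of Theorem \ref{thm-threshold} are classical; see \cite{hoeffding}. For every $n$, the theorem shows that at $p=p_n$ the variable $Y$ is strictly sub-Gaussian, a property studied for bounded variables by \cite{amn}. The condition on the third moment is necessary by Taylor expansion, and the content of the theorem is that it is sufficient. Independence of the edges alone does not imply this. Take four vertices and two disjoint possible edges, with probabilities $1/10$ and $9/10$. The isolated vertex count then has a symmetric three point law with positive fourth cumulant, as in Section 3.2.1 of \cite{amn}, so $M(\theta)>e^{\theta^2/2}$ for small $\theta$ of either sign.

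The next theorem lowers the constant $4$ in (\ref{ggr-left}) to its optimal value $2.2706\ldots$.

\begin{theorem}\label{thm-constant}
For all $n\ge2$, $p\in(0,1)$ and $t\ge0$,
\begin{equation}\label{best-left}
P(W\le -t)\le\exp\left(-\frac{t^2\sigma^2}{2(1+e^{-2})\mu}\right).
\end{equation}
If $2(1+e^{-2})$ is replaced by a smaller positive constant, then there is a $t>0$ at which the inequality fails for $p=2/n$ and all large $n$.
\end{theorem}

In \cite{ggr}, inequality (\ref{ggr-left}) is deduced from $M(\theta)\le\exp(\mu\theta^2/\sigma^2)$ for $\theta\le0$. The constant in that bound cannot be improved uniformly in $n$ and $p$, since $\sigma^2/\mu\to2$ when $n=2$ and $p\to1$. So (\ref{best-left}) has no counterpart for $M(\theta)$ that is valid for all $n$ and $p$.

Finally we determine what is lost on the other side of the threshold. Let $k_{n,p}^+$ and $k_{n,p}^-$ be the largest constants such that
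\[
P(\pm W\ge t)\le\exp(-k_{n,p}^\pm t^2)\quad\mbox{for all $t\ge0$.}
\]
For $c>0$ and $x<1$ set
\[
v_c=e^{-c}\left(1+(c-1)e^{-c}\right),\qquad u_c(x)=\frac{x}{1-x}e^{c(1-x)},\qquad L_c(x)=-\log(1-x)-\frac{cx^2}{2}.
\]
Let $J_c^+=(0,1)$ and $J_c^-=\{x<0:u_c(x)>-1\}$, and on these sets put $\theta_c(x)=\log(1+u_c(x))$.

\begin{theorem}\label{thm-k}
If $np\to c\in(0,\infty)$ as $n\to\infty$, then $k_{n,p}^\pm\to k^\pm(c)\in(0,1/2]$, where
\begin{equation}\label{k-formula}
\frac{1}{k^\pm(c)}=\frac{4}{v_c}\sup_{x\in J_c^\pm}\frac{L_c(x)-e^{-c}\theta_c(x)}{\theta_c(x)^2}.
\end{equation}
We have $k^+(c)=1/2$ if and only if $c\le c_*$, and $k^-(c)=1/2$ if and only if $c\ge c_*$. Moreover,
\[
k^+(c)\sim\tfrac12ce^{-c}\quad\mbox{as $c\to\infty$,}\qquad\mbox{and}\qquad k^-(c)\sim c\log(1/c)\quad\mbox{as $c\to0$.}
\]
\end{theorem}

Thus, for all large $n$, (\ref{ggr-right}) is true if $k<k^+(c)$ and false if $k>k^+(c)$. The limiting cumulant generating function behind (\ref{k-formula}) is the Legendre transform of the rate function of \cite{oc}; we compute it directly. The ranges on which $k^\pm(c)=1/2$ come from Theorem \ref{thm-threshold}.

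Like \cite{ggr}, we begin with the size biased variable $Y^s$, defined by $E[Yf(Y)]=\mu Ef(Y^s)$, and with the construction of \cite{golrinott}, which produces $Y^s$ by deleting the edges at one vertex. We use only the resulting identity in law: $Y^s-1$ is distributed as the isolated vertex count of the random graph on $n-1$ vertices. This gives an exact recursion for ratios of generating functions, in the spirit of the recursion of \cite{hl} for matchings. Iterating it yields bounds that retain the exact variance and hold on an entire half line.

\section{Proof of Theorem \ref{thm-threshold}}

Fix $p$. Let $Y_m$ be the number of isolated vertices in the random graph on $m$ vertices, with $Y_0=0$, and let
\[
F_m(y)=E(1-y)^{Y_m}\quad\mbox{for $y<1$.}
\]
Each $F_m$ is positive, nonincreasing and convex. For $m\ge1$ let $a_m=q^{m-1}$ and $b_m=(m-1)pq^{m-2}$ be the probabilities that a given one of the $m$ vertices has degree zero and degree one. Then
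\begin{equation}\label{ab}
a_m+b_m\le1,\qquad a_m-b_m=q^{m-2}(1-mp),\qquad b_{m+1}-b_m=p(a_m-b_m).
\end{equation}
We abbreviate $a=a_n$, $b=b_n$ and $\gamma=\sigma^2/\mu$. By (\ref{meanvar}) and (\ref{ab}),
\begin{equation}\label{gamma}
\gamma=1-a+b\quad\mbox{and}\quad 2b\le\gamma\le2(1-a).
\end{equation}
For $m\ge1$ define the positive functions
\[
S_m(y)=\frac{F_m(y)}{F_{m-1}(y)}\quad\mbox{and}\quad T_m(y)=\frac{F_{m-1}(qy)}{F_{m-1}(y)},
\]
so that $S_1(y)=1-y$ and $T_1(y)=1$.

\begin{lemma}
For $y<1$ and $m\ge1$,
\begin{equation}\label{ST}
S_m(y)=T_m(y)-a_my.
\end{equation}
For $y<1$ and $m\ge2$,
\begin{equation}\label{recursion}
\log T_m(y)=\frac{b_m}{p}\int_{qy}^y\frac{ds}{S_{m-1}(s)}
\end{equation}
and
\begin{equation}\label{tangent}
T_m(y)\ge1+\frac{b_my}{S_{m-1}(y)}.
\end{equation}
\end{lemma}

\begin{proof}
Add vertex $m$ to the graph on the first $m-1$ vertices. Given that graph, the number $Z$ of its isolated vertices that remain isolated is Binomial$(Y_{m-1},q)$. If the new vertex has a neighbor then $Y_m=Z$. Otherwise $Y_m=Z+1$ and $Z=Y_{m-1}$; this event has probability $a_m$ and is independent of $Y_{m-1}$. Hence $F_m(y)=F_{m-1}(qy)-a_myF_{m-1}(y)$, which is (\ref{ST}).

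Given that a specified vertex is isolated, $Y_m-1$ has the law of $Y_{m-1}$. Summing over the vertices gives the size bias identity
\begin{equation}\label{sizebias}
-F_m'(y)=E\left[Y_m(1-y)^{Y_m-1}\right]=ma_mF_{m-1}(y).
\end{equation}
As $(m-1)a_{m-1}=b_m/p$, it follows that $-F_{m-1}'/F_{m-1}=b_m/(pS_{m-1})$ for $m\ge2$. Integration gives (\ref{recursion}), and the convexity bound $F_{m-1}(qy)\ge F_{m-1}(y)-pyF_{m-1}'(y)$ gives (\ref{tangent}).
\end{proof}

The next lemma turns a linear bound on $S_{m-1}$ into a fractional linear bound on $T_m$. For real $\lambda$ let
\[
\alpha_m(\lambda)=\frac{b_m+(1+q)\lambda}{2}.
\]

\begin{lemma}\label{lem-step}
Let $m\ge2$ and $0<\lambda\le a_{m-1}$. Then $0<\alpha_m(\lambda)\le1$. If $y<1$ is nonzero and $S_{m-1}(s)\ge1-\lambda s$ for all $s$ between $0$ and $y$, then
\[
\frac{T_m(y)-1}{y}\le\frac{b_m}{1-\alpha_m(\lambda)y}.
\]
\end{lemma}

\begin{proof}
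The first claim follows from $0<2\alpha_m(\lambda)\le b_m+a_m+a_{m-1}\le2$. Write $T=T_m(y)$. By (\ref{recursion}), $T-1$ has the sign of $y$, and
\[
|\log T|\le\rho|\log X|\quad\mbox{where}\quad X=\frac{1-\lambda qy}{1-\lambda y}\quad\mbox{and}\quad\rho=\frac{b_m}{p\lambda}\ge m-1\ge1.
\]
By concavity, $\tanh(\rho x)\le\rho\tanh x$ for $x\ge0$. Therefore
\[
\frac{|T-1|}{T+1}=\tanh\frac{|\log T|}{2}\le\rho\,\frac{|X-1|}{X+1}=\frac{b_m|y|}{2-(1+q)\lambda y}.
\]
With $D=(T-1)/y>0$ this reads $D(2-(1+q)\lambda y)\le b_m(2+Dy)$, that is, $D(1-\alpha_m(\lambda)y)\le b_m$.
\end{proof}

For $0\le s<1$ we have $T_{m-1}(s)\ge1$, and so $S_{m-1}(s)\ge1-a_{m-1}s$. Lemma \ref{lem-step} with $\lambda=a_{m-1}$ now gives
\begin{equation}\label{crude}
T_m(y)\le1+\frac{b_my}{1-y}\quad\mbox{for all $0\le y<1$ and $m\ge1$,}
\end{equation}
the case $m=1$ being trivial.

Let $\Lambda(\theta)=\log Ee^{\theta Y}$. In the rest of this section and in the next, $\theta$, $y$ and $w$ are related by
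\[
y=1-e^\theta\quad\mbox{and}\quad w=e^{-\theta}-1=\frac{y}{1-y}.
\]
Both $y$ and $w$ have the sign of $-\theta$, and $(1+w)y=w$. By (\ref{sizebias}) and (\ref{ST}), for $\theta\ne0$,
\begin{equation}\label{Lambda}
\frac{\mu}{\Lambda'(\theta)}=\frac{S_n(y)}{1-y}=1+(1-a)w+w\,\frac{T_n(y)-1}{y}.
\end{equation}
For a normal variable with mean $\mu$ and variance $\sigma^2$, the left side would equal
\[
g(w)=\frac{1}{1+\gamma\theta}=\frac{1}{1-\gamma\log(1+w)}.
\]
We consider $g$ on the interval $-1<w<e^{1/\gamma}-1$, where $1+\gamma\theta>0$. Its second order Taylor polynomial at zero is
\[
Q(w)=1+\gamma w+bAw^2\quad\mbox{where}\quad A=\frac{\gamma(2\gamma-1)}{2b}.
\]
From $g'=\gamma g^2/(1+w)$ we obtain $g'''=2\gamma g^2(3\gamma^2g^2-3\gamma g+1)/(1+w)^3>0$. By Taylor's theorem,
\begin{equation}\label{gQ}
g(w)-Q(w)\quad\mbox{has the sign of $w$.}
\end{equation}
From now on let
\[
\lambda_0=a_{n-1}-b_{n-1},\qquad\alpha=\alpha_n(\lambda_0)\qquad\mbox{and}\qquad\kappa=E(Y-\mu)^3.
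\]

\begin{lemma}\label{lem-kappa}
We have $\kappa=2\mu b(A-\alpha)$. For each $n\ge2$ there is $p_n\in(0,1)$ such that $\kappa$ has the sign of $p-p_n$. Moreover $c_*\le np_n\le1$ and $np_n\to c_*$. If $np\to c\in(0,\infty)$, then $\kappa/n\to e^{-3c}\chi(c)$.
\end{lemma}

\begin{proof}
By (\ref{recursion}) and $T_1=1$ we have $T_m(s)=1+b_ms+O(s^2)$ for all $m\ge1$. Hence $S_{n-1}(s)=1-\lambda_0s+O(s^2)$, and a second use of (\ref{recursion}) gives $T_n(y)=1+by+b\alpha y^2+O(y^3)$. By (\ref{Lambda}),
\[
\frac{\mu}{\Lambda'(\theta)}=1+\gamma w+b\alpha w^2+O(w^3).
\]
On the other hand, $\Lambda'(\theta)=\mu+\sigma^2\theta+\kappa\theta^2/2+O(\theta^3)$ shows that the left side equals $Q(w)-\kappa w^2/(2\mu)+O(w^3)$. The formula for $\kappa$ follows.

Now put $N=n-1$, $r=p/q$ and $x=Nr$. Then
\[
a=(1+r)^{-N},\quad b=ax,\quad\gamma=1+a(x-1),\quad(1+q)\lambda_0=a(2+r)(1-x+r).
\]
Substitution into $\kappa/\mu=2\gamma^2-\gamma-b^2-b(1+q)\lambda_0$ gives
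\[
\frac{\kappa}{na^3}=(1+r)^{2N}+3(Nr-1)(1+r)^N+2-6Nr+N(N-1)(3r^2+r^3).
\]
Since $(Nr-1)(1+r)^N=\sum_j(j-1)\binom{N+1}{j}r^j$, the right side equals $\chi_n(x)=-4x+\sum_{j\ge2}d_jx^j$, where
\[
d_2=\frac{13N-5}{2N},\qquad d_3=\frac{(N-1)(7N+4)}{3N^2},\qquad
d_j=\frac{1}{N^j}\left(\binom{2N}{j}+3(j-1)\binom{N+1}{j}\right)\quad\mbox{for $j\ge4$.}
\]
The $d_j$ are nonnegative and $d_2\ge4$. Thus $\chi_n(x)/x$ is strictly increasing on $(0,\infty)$ and has a single zero $x_n$, which lies in $(0,1]$.

Each $d_j$ is at most the coefficient of $c^j$ in (\ref{chi}), where for $j\ge4$ we use $(N+1)(N-1)\le N^2$. Each also converges to that coefficient as $n\to\infty$. So $\chi_n\le\chi$ on $(0,\infty)$ and $\chi_n\to\chi$ locally uniformly. This gives $x_n\ge c_*$, $x_n\to c_*$ and the stated limit of $\kappa/n$. The value of $p$ corresponding to $x_n$ is $p_n=x_n/(n-1+x_n)$. It satisfies $x_n\le np_n\le1$ and $np_n\to c_*$.
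\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-threshold}]
The claims on $p_n$ are contained in Lemma \ref{lem-kappa}. The conditions in (a) and (b) are necessary because $\log M(\theta)=\theta^2/2+\kappa\theta^3/(6\sigma^3)+O(\theta^4)$.

For sufficiency we will show that
\begin{equation}\label{goal}
\frac{T_n(y)-1}{y}\le b(1+Aw)
\end{equation}
for all $\theta>0$ when $p\le p_n$, and for all $\theta<0$ when $p\ge p_n$. We first check that this is enough.

If $\theta>0$ then $w<0$, so (\ref{Lambda}), (\ref{goal}) and (\ref{gQ}) give $\mu/\Lambda'(\theta)\ge Q(w)\ge g(w)>0$. Hence $\Lambda'(\theta)\le\mu+\sigma^2\theta$. If $-1/\gamma<\theta<0$ they give $\mu/\Lambda'(\theta)\le Q(w)\le g(w)$. Hence $\Lambda'(\theta)\ge\mu+\sigma^2\theta$, and this is also true for $\theta\le-1/\gamma$ because $\Lambda'>0$. On either half line, integration yields $\Lambda(\theta)\le\mu\theta+\sigma^2\theta^2/2$, which after rescaling is $M(\theta)\le e^{\theta^2/2}$. Markov's inequality with $\theta=\pm t$ then gives (\ref{gauss-right}) and (\ref{gauss-left}).

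\medskip\noindent{\em The right tail.} Let $p\le p_n$ and $\theta>0$. By Lemma \ref{lem-kappa}, $A\le\alpha$ and $np\le1$, so $a_m>b_m$ for $m\le n-1$. We claim that
\[
S_m(s)\ge1-(a_m-b_m)s\ge1\quad\mbox{for all $s\le0$ and $1\le m\le n-1$.}
\]
This is clear for $m=1$. If $S_{m-1}(s)\ge1$ and $s\le0$, then (\ref{tangent}) gives $T_m(s)\ge1+b_ms$, and the claim follows by (\ref{ST}) and induction.

Lemma \ref{lem-step} therefore applies with $m=n$ and $\lambda=\lambda_0$, and in particular $0<\alpha\le1$. Since $(1+\alpha w)(1-\alpha y)=1+\alpha(1-\alpha)wy\ge1$, we obtain
\[
\frac{T_n(y)-1}{y}\le\frac{b}{1-\alpha y}\le b(1+\alpha w)\le b(1+Aw).
\]
The last step uses $w<0$ and $A\le\alpha$. This proves (\ref{goal}).

\medskip\noindent{\em The left tail.} Let $p\ge p_n$ and $\theta<0$, so that $A\ge\alpha$ and $w>0$. If $A\ge1$, then (\ref{goal}) follows from (\ref{crude}), as $1/(1-y)=1+w$. Assume then that $A<1$. By (\ref{gamma}) we have $A\ge2\gamma-1$ whenever $\gamma\ge1/2$. Hence $\gamma<1$, that is, $np<1$. By (\ref{ab}) this implies $\lambda_0>0$ and $b_1\le\cdots\le b_n=b$.

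Next we show that $b\le A$. If $\gamma\ge2/3$, then $b\le\gamma/2\le2\gamma-1\le A$. If $\gamma<2/3$, then
\[
b\le\frac{\gamma}{2}<1-\gamma=q^{n-2}(1-np)\le q\lambda_0\le\alpha\le A.
\]

Let $\eta=1/(1+Aw)\in(0,1)$. For $n\ge3$ and $0\le s\le y$, (\ref{ST}) and (\ref{crude}) give
\[
S_{n-2}(s)\le T_{n-2}(s)\le1+b_{n-2}w\le1/\eta.
\]
By (\ref{tangent}), $T_{n-1}(s)\ge1+\eta b_{n-1}s$, and this holds trivially for $n=2$ as well. Thus
\[
S_{n-1}(s)\ge1-\lambda s\quad\mbox{for $0\le s\le y$,}\qquad\mbox{where}\quad\lambda=\eta\lambda_0+(1-\eta)a_{n-1}\in(0,a_{n-1}].
\]
The function $\alpha_n$ is affine, with $\alpha_n(\lambda_0)\le A$ and $\alpha_n(a_{n-1})\le1$. Using $1-\eta=\eta Aw$, we find
\[
\alpha_n(\lambda)\le\eta A+1-\eta=\eta A(1+w),\quad\mbox{and so}\quad1-\alpha_n(\lambda)y\ge1-\eta Aw=\eta.
\]
Lemma \ref{lem-step} now bounds the left side of (\ref{goal}) by $b/\eta=b(1+Aw)$, as required.
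\end{proof}

\section{Proof of Theorem \ref{thm-constant}}

Let $\Gamma=1+e^{-2}$. Since $Y\ge0$, inequality (\ref{best-left}) amounts to
\begin{equation}\label{left-x}
-\log P(Y\le\mu-x)\ge\frac{x^2}{2\Gamma\mu}\quad\mbox{for $0<x\le\mu$.}
\end{equation}
For $n=2$ the probability is $p=1-\mu/2\le e^{-\mu/2}$, and (\ref{left-x}) holds. So let $n\ge3$, and define $\varepsilon>0$ and $V$ by
\[
1+\varepsilon=\max(\gamma,\Gamma)\quad\mbox{and}\quad V=(1+\varepsilon)\mu.
\]
For $\theta=-\tau<0$, combining (\ref{Lambda}), (\ref{crude}) and (\ref{gamma}) gives
\[
\frac{\mu}{\Lambda'(-\tau)}\le1+\gamma w+bw^2\le1+\frac{1+\varepsilon}{2}\left(e^{2\tau}-1\right).
\]
Rearranging, and using $\tanh\tau\le\tau$,
\[
\mu-\Lambda'(-\tau)\le\frac{V\tanh\tau}{1+\varepsilon\tanh\tau}\le\psi(\tau)\quad\mbox{where}\quad\psi(\tau)=\frac{V\tau}{1+\varepsilon\tau}.
\]
The inverse of $\psi$ is $s\mapsto s/(V-\varepsilon s)$, defined on $[0,V/\varepsilon)$, an interval that contains $x$. Markov's inequality with $\tau=\psi^{-1}(x)$ yields
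\begin{equation}\label{gain}
-\log P(Y\le\mu-x)\ge\tau x-\int_0^\tau\psi(s)\,ds=\int_0^x\frac{s\,ds}{V-\varepsilon s}\ge\frac{x^2}{2V}\left(1+\frac{2\varepsilon x}{3V}\right).
\end{equation}
If $\gamma\le\Gamma$, then $V=\Gamma\mu$ and (\ref{left-x}) follows.

Suppose that $\gamma>\Gamma$, so that $V=\sigma^2$ and $\varepsilon=(np-1)q^{n-2}$. The last expression is largest at $p=2/n$. Together with Bernoulli's inequality $(1+2/(n-2))^{n-2}\ge3$, this gives
\[
\varepsilon\le(1-2/n)^{n-2}\le1/3.
\]
Since $\int_{n-2}^n ds/s\ge2/(n-1)$, we also have $\varepsilon(1-2/n)\le(1-2/n)^{n-1}\le e^{-2}$, that is,
\begin{equation}\label{excess}
\gamma-\Gamma\le2\varepsilon/n.
\end{equation}

First let $x^2\ge3\sigma^2/2$. By (\ref{gamma}), $\sigma^2\le2na(1-a)\le n/2$, so $x/\sigma^2\ge\sqrt{3/n}\ge3/n$. By (\ref{excess}), the last factor in (\ref{gain}) is then at least $1+\gamma-\Gamma\ge\gamma/\Gamma$, which proves (\ref{left-x}).

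Now let $z=x^2/\sigma^2\le3/2$. The one sided Chebyshev inequality and the concavity of the logarithm give
\[
-\log P(Y\le\mu-x)\ge\log(1+z)\ge\frac{2z}{3}\log\frac52\ge\frac{3z}{5}\ge\frac{\gamma z}{2\Gamma}=\frac{x^2}{2\Gamma\mu},
\]
where we used $\gamma\le4/3$ and $\Gamma>10/9$. This completes the proof of (\ref{best-left}).

For optimality let $0<C<2\Gamma$, and let $\Phi$ be the standard normal distribution function. As $\log\Phi(-t)\sim-t^2/2$ when $t\to\infty$, we may fix $t>0$ with $\Phi(-t)>\exp(-\Gamma t^2/C)$. For $p=2/n$ we have $\sigma^2/\mu\to\Gamma$ by (\ref{meanvar}), and $P(W\le-t)\to\Phi(-t)$ by the central limit theorem quoted in Section 1. Hence $P(W\le-t)>\exp(-t^2\sigma^2/(C\mu))$ for all large $n$.\qed

\section{Proof of Theorem \ref{thm-k}}

Let $np\to c$, so that $\mu/n\to e^{-c}$ and $\sigma^2/n\to v_c>0$. We first find the limit of $\Lambda/n$. A given set of $j$ vertices is met by $j(n-1)-\binom j2$ possible edges, and so
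\begin{equation}\label{ising}
E(1+u)^Y=\sum_{j=0}^n\binom nju^jq^{j(n-1)-\binom j2}=\sum_{j=0}^n\binom nj(u\sqrt a)^jq^{j(n-j)/2}.
\end{equation}
For $u>0$ all terms are positive. By Stirling's formula, $f_n(u)=n^{-1}\log E(1+u)^Y$ converges to
\[
f(u)=\max_{0\le x\le1}\left\{-x\log x-(1-x)\log(1-x)+x\log u-cx+\frac{cx^2}{2}\right\}.
\]
The maximum is attained in $(0,1)$. The critical points there are the solutions of $u_c(x)=u$, and at each of them the expression in braces equals $L_c(x)$. Hence
\begin{equation}\label{f-plus}
f(u)=\max\{L_c(x):x\in J_c^+,\ u_c(x)=u\}\quad\mbox{for $u>0$.}
\end{equation}
Since $u_c(x)\ge x$ on $(0,1)$ and $u_c'(0)>0$, the solution is unique for small $u$. So $f(u_c(x))=L_c(x)$ for all small $x>0$.

For negative $u$ we use the circle theorem of \cite{ly}, in the following special case: if $0<\beta\le1$, then all zeros of $\sum_j\binom nj\beta^{j(n-j)}z^j$ lie on $|z|=1$. (Methods of this kind were applied to the related edge cover polynomial by \cite{bcr}.) By (\ref{ising}),
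\[
E(1+u)^Y=\prod_{i=1}^n(1+\zeta_iu)\quad\mbox{with}\quad|\zeta_i|=\sqrt a<1.
\]
The functions $f_n(u)=n^{-1}\sum_i\log(1+\zeta_iu)$ are therefore analytic and locally uniformly bounded on the disc $|u|<1$. They converge on $(0,1)$, so by Vitali's theorem they converge locally uniformly on the disc to an analytic extension of $f$.

On $(-\infty,0]$ we have $u_c'(x)=e^{c(1-x)}(1-cx(1-x))/(1-x)^2>0$, and $u_c(x)\to-\infty$ as $x\to-\infty$. Thus $J_c^-$ is an interval with right endpoint zero, which $u_c$ maps onto $(-1,0)$. By analytic continuation,
\begin{equation}\label{f-minus}
f(u_c(x))=L_c(x)\quad\mbox{for all $x\in J_c^-$.}
\end{equation}

Now define
\[
h_n(\theta)=\frac{\Lambda(\theta)-\mu\theta}{\sigma^2\theta^2}\quad\mbox{and}\quad h(\theta)=\frac{f(e^\theta-1)-e^{-c}\theta}{v_c\theta^2},
\]
with $h_n(0)=h(0)=1/2$. Then $h_n\to h$ uniformly on the real line. Near zero this follows from the convergence of the analytic functions $f_n$ and their derivatives. On compact sets avoiding zero it follows from the pointwise convergence of the convex functions $\Lambda/n$. Large $|\theta|$ are handled by the bound $0\le h_n(\theta)\le n/(\sigma^2|\theta|)$. Consequently
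\[
H_n^\pm=\sup_{\pm\theta>0}h_n(\theta)\quad\mbox{converges to}\quad H^\pm=\sup_{\pm\theta>0}h(\theta)\in[1/2,\infty).
\]
By (\ref{f-plus}) and (\ref{f-minus}), the right side of (\ref{k-formula}) is $4H^\pm$.

Since $M(\pm s)\le\exp(H_n^\pm s^2)$ for $s\ge0$, Markov's inequality gives $k_{n,p}^\pm\ge1/(4H_n^\pm)$. Conversely, suppose that $k_{n,p}^\pm\ge k>0$ along a subsequence. For $s>0$ we then have
\[
M(\pm s)\le1+\int_0^\infty se^{st}P(\pm W\ge t)\,dt\le1+s\sqrt{\pi/k}\,e^{s^2/(4k)}.
\]
Taking $s=\sigma\theta$ with $\theta>0$ fixed and passing to the limit gives $h(\pm\theta)\le1/(4k)$. Hence $k\le1/(4H^\pm)$. This proves that $k_{n,p}^\pm\to k^\pm(c)=1/(4H^\pm)$.

By Lemma \ref{lem-kappa},
\[
h'(0)=\lim_{n\to\infty}\frac{\kappa}{6\sigma^2}=\frac{e^{-3c}\chi(c)}{6v_c},
\]
which has the sign of $c-c_*$. So $k^+(c)<1/2$ for $c>c_*$, and $k^-(c)<1/2$ for $c<c_*$. If $c\le c_*$, then Theorem \ref{thm-threshold} applied with $p=c/n\le p_n$ gives $k^+(c)=1/2$. If $c\ge c_*$, then applying it with $p=\max(c/n,p_n)$ gives $k^-(c)=1/2$.

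It remains to prove the two asymptotic formulas. The inequality of \cite{ks}, for which see also Proposition 4.1 of \cite{amn}, states that
\[
\log(1-\xi+\xi e^s)-\xi s\le\frac{(1-2\xi)s^2}{4\log((1-\xi)/\xi)}\quad\mbox{for all real $s$ and $\xi\in(0,1)$, $\xi\ne1/2$.}
\]
Applying it with $\xi=e^{-c}$ and $s=2\theta$ to the limit of (\ref{finner}), we obtain
\begin{equation}\label{k-lower}
k^\pm(c)\ge\frac{v_c\log(e^c-1)}{2(1-2e^{-c})}\quad\mbox{for $c\ne\log2$.}
\end{equation}

Two examples give bounds in the opposite direction. The graph is empty with probability $\exp(-cn/2+o(n))$, and then $W=(n-\mu)/\sigma$. For even $n$, the graph is a perfect matching with probability
\[
(n-1)!!\,p^{n/2}q^{\binom n2-n/2}=\exp\left(-\frac n2(1+c-\log c)+o(n)\right),
\]
and then $W=-\mu/\sigma$. Hence
\begin{equation}\label{k-upper}
k^+(c)\le\frac{cv_c}{2(1-e^{-c})^2}\quad\mbox{and}\quad k^-(c)\le\frac{v_ce^{2c}(1+c-\log c)}{2}.
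\end{equation}
As $c\to\infty$ we have $v_c\sim e^{-c}$, and the bounds on $k^+(c)$ in (\ref{k-lower}) and (\ref{k-upper}) are both asymptotic to $ce^{-c}/2$. As $c\to0$ we have $v_c\sim2c$, and both bounds on $k^-(c)$ are asymptotic to $c\log(1/c)$.\qed

\end{document}
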